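# Spike Timing in Sparse Coding Networks: Quasi-Periodicity, Chaos and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The firing rates of the spiking locally competitive algorithm (S-LCA) converge to the solution of a sparse coding problem. But do the spike trains themselves settle down? Consider a nondegenerate solution with $n$ nonzero coefficients, the smallest being $a_{\min}$. Let $\gamma$ be the smallest eigenvalue of the Gram matrix of the active atoms, and $d$ the largest total inhibitory weight of an active neuron. We prove that if $\gamma a_{\min}\ge d/2+C_n/a_{\min}$, then from every initial state the spike times converge exponentially to a quasi-periodic pattern whose frequencies are the coefficients of the solution. Neither weak coupling nor a non-resonance condition is needed. The constant $1/2$ is sharp. For every $\beta<1/2$ there are problems with $\gamma a_{\min}\ge\beta d$, fixed $n$ and arbitrarily high rates whose spike times are chaotic.

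## 1 Introduction

The output of a spiking network can be described by how often each neuron fires, or by when it fires. Someone who uses the network as a solver needs only the first description. Someone who compares two runs spike by spike, or attaches a timing-dependent learning rule, needs the second. Convergence of the rates says little about it.

We study the second description for S-LCA, the spiking form [2] of the locally competitive algorithm [3]. Tang, Lin and Davies [1] proved, under an assumption on inter-spike intervals, that its rates converge to the solution of a non-negative LASSO problem. They also observed in simulation that the network soon reaches a steady state. The potentials and currents never converge, however, so one may ask what this steady state is.

Section 2 gives a change of variables that splits the network exactly into a rigid rotation of a torus and a system driven by that rotation. The frequency vector of the rotation is the sparse code. Section 3 shows that above an explicit threshold the driven system forgets its initial state, so that the steady state is an invariant torus. Section 4 shows that the threshold cannot be lowered. Just below it, every neuron can fire exactly once per period, in a fixed order, while the positions of the spikes within the period vary chaotically. Section 5 discusses earlier work, and the appendices contain the proofs.

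## 2 Rates and Phases of the Spiking LCA

Let $\Phi$ be a dictionary of $N$ non-negative unit atoms, $s$ a signal, and $\lambda\ge0$. The constrained LASSO (CLASSO) problem is
$$\min_{a\ge0}\ \tfrac12|s-\Phi a|^2+\lambda\|a\|_1,$$
where $|\cdot|$ is the Euclidean norm. Put $b=\Phi^Ts$, $G=\Phi^T\Phi$ and $W=G-I$. The currents $\mu$ and potentials $v$ of S-LCA obey
$$\dot\mu=b-\mu-W\sigma,\qquad \dot v=\mu-\lambda\mathbf 1-\sigma. \tag{1}$$
Here $\sigma_i=\sum_k\delta(t-t_{i,k})$, and $t_{i,k}$ is the $k$-th time at which $v_i$ reaches $1$. Trajectories are right-continuous. Any initial state with all $v_i(0)<1$ is allowed.

Let $a\ne0$ be a CLASSO solution and $\mathcal A$ its support. The slack $g=Ga-b+\lambda\mathbf 1$ is non-negative and vanishes on $\mathcal A$. We make the usual nondegeneracy assumption, which implies that the solution is unique. The inter-spike assumption of [1] is not used.

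**Assumption 1.** The atoms in $\mathcal A$ are linearly independent, and $g_i>0$ for $i\notin\mathcal A$.

The neurons outside $\mathcal A$ then fire only finitely often (Proposition 2 in Appendix A). After their last spike, the $n=|\mathcal A|$ active neurons obey (1) on their own. From now on **all vectors and matrices are restricted to $\mathcal A$**, so that $b-\lambda\mathbf 1=Ga$. Define
$$a_{\min}=\min_i a_i,\qquad \gamma=\lambda_{\min}(G)\in(0,1],\qquad d=\max_i\sum_jw_{ij}\le n-1 .$$

We replace $(v,\mu)$ by an *offset* $x\in\mathbb R^n$ and a *phase* $\theta\in\mathbb T^n=\mathbb R^n/\mathbb Z^n$:
$$x=G^{-1}\big(a+\lambda\mathbf 1-\mu+W(v-\tfrac12\mathbf 1)\big),\qquad \theta=v-x \bmod \mathbb Z^n .$$

**Proposition 1.** *Once the inactive neurons are silent, $x$ and $\theta$ are continuous, and*
$$\dot\theta=a,\qquad \dot x=\mu-\lambda\mathbf 1-a=-Gx+W(v-\tfrac12\mathbf 1). \tag{2}$$

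*Proof.* The spike terms cancel in $G\dot x=W\dot v-\dot\mu$, which leaves $G\dot x=G(\mu-\lambda\mathbf 1)-Ga$. The second expression for $\dot x$ is the definition of $x$. Finally $\dot v-\dot x=a-\sigma$, and the jumps due to $\sigma$ are integers. ∎

Let $\psi(u)=\{u\}-\frac12$, where $\{u\}$ is the fractional part, and apply $\psi$ to vectors componentwise. While the potentials lie in $[0,1)$, equation (2) reads
$$\dot\theta=a,\qquad \dot x=-Gx+W\psi(\theta+x). \tag{3}$$
Conversely, a solution of (3) along which every $\theta_i+x_i$ increases strictly is a trajectory of (1), with $v=\{\theta+x\}$ and $\mu=\lambda\mathbf 1+a+\dot x$.

The phase is thus never forgotten. The remaining question is whether the offset is.

## 3 Quasi-Periodic Spiking Above the Threshold

**Theorem 1.** *There is a constant $C_n$, depending only on $n$, with the following property. Suppose that Assumption 1 holds and*
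$$\gamma\,a_{\min}\ \ge\ \frac d2+\frac{C_n}{a_{\min}} . \tag{4}$$
*Then there are constants $M,\kappa>0$, a compact set $\mathcal B\subset\mathbb R^n$, and Lipschitz functions $x^*:\mathbb T^n\to\mathcal B$ and $\Delta_i:\mathbb T^n\to\mathbb R$ such that:*

1. *Every trajectory eventually obeys (3) with $x\in\mathcal B$. The graph of $x^*$ is invariant, and every solution of (3) with $x(0)\in\mathcal B$ satisfies*
$$|x(t)-x^*(\theta(t))|\le Me^{-\kappa t}.$$
2. *For every trajectory there is a $\vartheta\in\mathbb R^n$ such that, for all $i\in\mathcal A$,*
$$t_{i,k}=\bar t_{i,k}+\Delta_i(\vartheta+\bar t_{i,k}\,a)+O(e^{-\kappa \bar t_{i,k}}),\qquad\text{where } \bar t_{i,k}=\frac{k-\vartheta_i}{a_i}.$$

The attractor is therefore an $n$-torus on which the motion is the linear flow with frequency vector $a$. Its topological entropy is zero. If the $a_i$ are rationally independent, every orbit on the torus is dense. If they are commensurate, the torus is filled by an $(n-1)$-parameter family of periodic patterns, so even neurons with equal rates do not lock their phases.

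Multiplying $s$ and $\lambda$ by $\tau$ multiplies $a$ by $\tau$ and leaves $\gamma$ and $d$ unchanged. Up to a change of time unit, it is the same as using the synaptic kernel $\tau^{-1}e^{-t/\tau}$. Hence Theorem 1 applies to every nondegenerate problem once the synapses are slow enough.

The term $d/2$ has a simple origin. If a neuron's potential is displaced, its spike moves by the displacement divided by the slope at threshold. This slope is $a_i$ on average. If all the neuron's competitors have just fired, the slope is lower by about half its total inhibitory weight. The resulting extra gain is at most about $d/(2a_{\min})$, and it competes with the damping $\gamma$. There are other terms of the same order, but the symmetry of $W$ makes them cancel. Appendices A and B give the proof.

## 4 Chaotic Spiking Below the Threshold

**Theorem 2.** *For every $\beta<1/2$ there is an $n$ with the following property. For every $\lambda\ge0$ and every sufficiently small $T>0$, there are $n$ linearly independent non-negative unit atoms and a signal such that:*

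1. *The CLASSO solution is $a=T^{-1}\mathbf 1$. Moreover $d\ge1$ and $\gamma a_{\min}\ge\beta d$.*
2. *From a nonempty open set of initial states $(v,\mu)$, every neuron fires exactly once in each interval $(jT,(j+1)T)$, always in the same order.*
3. *Every trajectory from this set has a positive Lyapunov exponent. The time-$T$ map has positive topological entropy on a compact forward-invariant set of states that all have the same phase.*

In these networks neuron $i$ fires in the $j$-th period at time $T(j+1-v_i(jT))+O(T^2)$, so the chaos is displayed by the spike times. Positive entropy excludes the uniform convergence of Theorem 1. Since $n$ stays fixed as $T\to0$, **the constant $1/2$ in (4) cannot be replaced by a smaller one, whatever $C_n$ is.** For $\lambda>0$, the dictionary can be made overcomplete by adding atoms orthogonal to the signal and to the given atoms. These satisfy Assumption 1.

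The construction uses atoms that are almost linearly dependent. Along the near-kernel of $G$, the spike phases drift slowly under a quadratic vector field. The skew part of its linear term is set by the overlaps of the atoms and by the firing order. The symmetric part is set by the small perturbation that makes the atoms independent. This freedom is enough to reproduce a hyperbolic attractor. Appendices C and D give the proof.

## 5 Discussion

The convergence results for S-LCA that we know of [1, 4, 5] concern time averages. Chou, Chung and Lu [6] obtained quantitative bounds on the firing rates of a related network with instantaneous synapses, and named the role of spike timing as a direction for future work. To our knowledge, Theorem 1 is the first description of the attractor of S-LCA, and Theorem 2 is the first proof that this network can be chaotic.

Spike timing has long been studied in other models. Knight [7] observed that a single non-leaky integrator does not lock to its input, and Theorem 1 can be read as a counterpart for strongly coupled networks. Hopfield and Herz [8] proved convergence to periodic firing for certain non-leaky networks with instantaneous coupling. Bressloff and Coombes [9] analysed the stability of phase-locked states of leaky networks and their relation to rate models. Jahnke, Memmesheimer and Timme [10] proved stability for inhibitory leaky networks with fast synapses, and found chaos numerically with slower ones. Our results give a global theorem and a matching chaotic example for symmetric, positive definite coupling.

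Several of our tools are borrowed:

- Appendix A uses the monotonicity argument for reflected equations [11].
- Appendices B and D use averaging [12], and the torus is built as the invariant graph of a contracting skew product [13].
- Appendix C uses quadratic forms in the manner of Lewowicz [14].
- The realization of a prescribed vector field through fast hidden units follows Funahashi and Nakamura [15] and Vakulenko [16], with the density argument of [17].

The results have limits. We have not optimized $C_n$, so Theorem 1 is a statement about high rates. It does not cover the three-neuron example of [1]. The chaotic examples use exactly equal rates and specially chosen initial currents. We do not know whether chaos occurs for an open set of signals, or from the resting state $\mu(0)=b$, $v(0)=0$.

# Appendices

## A Silent Neurons and Regular Firing

This section establishes two facts.

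- The inactive neurons eventually stop firing.
- At high rates every trajectory eventually obeys (3) in a fixed box. The rate required does not depend on $\gamma$.

Let $\nu(t)$ be the vector of spike counts and $p=v+\nu$, so that $\dot p=\mu-\lambda\mathbf 1$. Put
$$\bar p_i(t)=\max\{0,\ \max_{t'\le t}p_i(t')\},\qquad q=\bar p-p,\qquad f=\bar p-\nu .$$
Then $\nu_i=\lfloor\bar p_i\rfloor$, $q\ge0$, $0\le f_i<1$ and $v=f-q$.

Because $W\ge0$, the currents are bounded above. Inter-spike intervals are therefore bounded below, and so the currents are bounded below as well. Thus $p$, $\bar p$ and $q$ are Lipschitz. Almost everywhere,
$$\dot{\bar p}_i\ge0,\qquad q_i\,\dot{\bar p}_i=0,\qquad \dot q_i\,\dot{\bar p}_i=0. \tag{5}$$

**Proposition 2.** *Under Assumption 1, each neuron outside $\mathcal A$ fires finitely often.*

*Proof.* In this proof only, we work with all $N$ neurons. Integrating (1) gives $p=t(b-\lambda\mathbf 1)-W\nu+O(1)$. Hence
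$$G(\bar p-ta)=q-tg+O(1).$$
By (5) and $g\cdot a=0$,
$$\frac{d}{dt}\,\tfrac12|\Phi(\bar p-ta)|^2=-q\cdot a-t\,g\cdot\dot{\bar p}+O(1)\le O(1).$$
It follows that $G(\bar p-ta)=O(\sqrt t)$, and so $q=tg+O(\sqrt t)$. If $g_i>0$, then $q_i$ is eventually positive and $\bar p_i$ is eventually constant. ∎

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $G$, with eigenvalues $\gamma_k\in[\gamma,n]$. Define the convex compact box
$$\mathcal B=\{x:\ |e_k\cdot Gx|\le n^2\ \text{ for all }k\}.$$
By (2), the component $y_k=e_k\cdot Gx$ satisfies
$$\dot y_k=-\gamma_k\big(y_k-e_k\cdot W(v-\tfrac12\mathbf 1)\big). \tag{6}$$
When $v\in[0,1]^n$, the forcing term in (6) is at most $n^{3/2}/2$ in absolute value. So $\mathcal B$ is forward invariant and absorbing for (3).

**Proposition 3.** *If $a_{\min}$ exceeds a constant depending only on $n$, then every trajectory eventually satisfies $v\in[0,1)^n$ and $x\in\mathcal B$.*

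*Proof.* Below, $C$ denotes constants that depend only on $n$. Starting after the last inactive spike, define $r$ and $\varrho$ by
$$\dot r=-r+\sigma,\qquad \dot\varrho=-\varrho+\dot{\bar p},$$
with zero initial values. Then $\varrho\ge0$. The vector $y=r-\varrho+f$ starts at $f$ and solves $\dot y=f-y$, so it stays in $[0,1]^n$. Therefore $|r_i-\varrho_i|\le1$. By (1),
$$\dot p=a-W(r-a)+O(e^{-t}). \tag{7}$$

Put $u=\varrho-a$. Equation (7) gives $\dot q=\dot u+Gu-\eta$, where $\eta=W(\varrho-r)+O(e^{-t})$ satisfies $|\eta|\le C$ for large $t$. By (5), we have $\dot q\cdot\varrho=-\dot q\cdot\dot u$ and $q\cdot\dot\varrho=-q\cdot\varrho$. Hence the non-negative function $V_1=\frac12u^TGu+q\cdot\varrho$ satisfies
$$\dot V_1=\dot u\cdot(\eta-\dot u)-q\cdot\varrho\le C-q\cdot\varrho .$$

Next, $z=r-a+v$ is continuous, $z=O(t)$, and $\dot z=-G(r-a)+O(e^{-t})$. Hence $V_2=\frac12z^TG^{-1}z\ge0$ satisfies
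$$\dot V_2=-|r-a|^2-(f-q)\cdot(r-a)+o(1)\le C-\tfrac12|r-a|^2+q\cdot\varrho-q\cdot(a-\mathbf 1).$$
Add the two inequalities. Since $V_1+V_2\ge0$, there are arbitrarily large times $t_1$ at which
$$\tfrac12|r-a|^2+q\cdot(a-\mathbf 1)\le C .$$
If $a_{\min}\ge2$, then (7) and (2) show that $|v|$, $|\dot p-a|$ and $|Gx|$ are at most $C$ at such a time.

As long as $\dot p\ge a/2$ after $t_1$, we have $v_i\ge\min\{v_i(t_1),0\}$, so $|v|\le C$. Then (6) gives $|Gx|\le C$, and (2) gives $|\dot p-a|\le C$. For large $a_{\min}$ this improves the bound to $\dot p\ge3a/4$. Since $x$ is continuous and resets preserve the bound on $v$, the improvement also holds at spike times. Hence $\dot p\ge a/2$ for all $t\ge t_1$.

Every neuron therefore fires again, and afterwards its potential stays in $[0,1)$. By (6), $x$ then enters $\mathcal B$. ∎

## B Contraction at a Fixed Phase

Write $\varepsilon=1/a_{\min}$. Since $\gamma\le1$, condition (4) gives $\varepsilon^2\le1/C_n$, so we may take $\varepsilon$ as small as we need in terms of $n$. Constants in $O(\cdot)$ depend only on $n$ in the next proof.

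**Proposition 4.** *Under (4) there are $M,\kappa>0$ such that, for $x_0,x_0'\in\mathcal B$ and $t\ge0$, the solutions of (3) satisfy*
$$|x(t;\theta_0,x_0)-x(t;\theta_0',x_0')|\le Me^{-\kappa t}|x_0-x_0'|+M|\theta_0-\theta_0'| .$$

*Proof.* **Smoothing.** Convolve $\psi$ with a smooth probability density of small support. The result is periodic with mean zero, and it satisfies
$$|\psi|\le\tfrac12,\qquad \psi'\le1 .$$
The box $\mathcal B$ remains invariant. In it $\dot x=O(1)$, so each component of $p=\theta_0+ta+x$ increases with slope at least $a_i/2$.

As the smoothing is removed, any limit of solutions has strictly increasing $p_i$, which are integers only at isolated times. The limit therefore solves (3). It is the trajectory of (1) with the given initial state, so it is unique. It thus suffices to prove the estimate for smooth $\psi$, with constants independent of the smoothing.

**Averages along a solution.** Define diagonal matrices $D,K,S$ by
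$$D_i=\psi'(p_i),\qquad K_i=\dot x_i/a_i,\qquad S_i=\psi(p_i)/a_i .$$
Then $K,S=O(\varepsilon)$ and
$$\dot S=D(I+K). \tag{8}$$
Below, $\int$ denotes integration over a time interval of length one. Equation (8) gives $\int D_i=O(\varepsilon)(1+\int|D_i|)$. Also $|D_i|\le2-D_i$. Hence
$$\int|D_i|\le3,\qquad \int D_i=O(\varepsilon). \tag{9}$$

Let $\Psi$ be the periodic antiderivative of $\psi$ with mean zero, and put $P_i=\Psi(p_i)/a_i=O(\varepsilon)$. Then $\dot P=(I+K)\psi(p)$, so $\int\psi(p)=O(\varepsilon)$. The vector $y=G(x-WP)$ satisfies
$$\dot y=-G\big(y+GWP+WK\psi(p)\big)=-G\big(y+O(\varepsilon)\big).$$
Solving this in the eigenbasis gives $Gx=O(\varepsilon+e^{-\gamma t})$. So after the time $t_*=\gamma^{-1}\log(1/\varepsilon)$ we have $\dot x=W\psi(p)+O(\varepsilon)$, and therefore
$$|K_i|\le\tfrac12d\varepsilon+O(\varepsilon^2),\qquad \int K_i=O(\varepsilon^2).$$
Since $1-D_i\ge0$, these bounds and (9) give
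$$\int D_iK_i=\int K_i-\int(1-D_i)K_i\le\tfrac12d\varepsilon+O(\varepsilon^2). \tag{10}$$

**The variational equation.** A variation $\xi$ of $x$ at fixed phase obeys $\dot\xi=(-G+WD)\xi$. Put $\zeta=(I-WS)\xi$. By (8),
$$\dot\zeta=-G\zeta+R\,(I-WS)^{-1}\zeta,\qquad R=WSG-GWS-WDK-WSWD .$$
By (9), $\int\|R\|=O(\varepsilon)$.

Take a unit interval after $t_*$ and relabel it $[0,1]$. Let $u=\zeta(0)$ be a unit vector, and put $\eta=|Gu|$. Duhamel's formula gives
$$\zeta(1)=e^{-G}u+\int_0^1e^{-G(1-t)}R(t)\,e^{-Gt}u\,dt+O(\varepsilon^2).$$
For $0\le t\le2$ we have $e^{-Gt}u=u+O(\eta)$. Hence
$$|\zeta(1)|^2=|e^{-G}u|^2+2\int u^TRu+O(\varepsilon\eta+\varepsilon^2).$$

The first two terms of $R$ contribute $O(\varepsilon\eta)$ to $u^TRu$. In the other two we use $Wu=-u+O(\eta)$. This gives
$$\int u^TRu=\int u^TDKu+\int u^TSWDu+O(\varepsilon\eta).$$
The first integral on the right is bounded by (10). For the second, the symmetry of $W$ and (8) give
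$$u^TSWDu=\tfrac12\frac d{dt}\big(u^TSWSu\big)-u^TSWDKu ,$$
so its integral is $O(\varepsilon^2)$. Altogether,
$$|\zeta(1)|^2\le|e^{-G}u|^2+d\varepsilon+O(\varepsilon\eta+\varepsilon^2).$$

**The threshold.** The eigenvalues of $G$ lie in $[\gamma,n]$, so
$$|e^{-G}u|^2\le e^{-2\gamma}-\frac{2e^{-2n}}n\,|(G-\gamma I)u|^2 .$$
Also $\eta\le\gamma+|(G-\gamma I)u|$. Completing the square, we find a constant $C'=C'(n)$ such that
$$|\zeta(1)|^2\le e^{-2\gamma}+C'\varepsilon\gamma+d\varepsilon+C'\varepsilon^2. \tag{11}$$

Put $C''=n^2+C'n+1$ and $\gamma_0=\frac12d\varepsilon+C''\varepsilon^2$. Choose $C_n\ge C''$ so large that $C''\varepsilon\le1$ and the right side of (11) is decreasing in $\gamma\in[0,1]$. Then $\gamma_0\le n\varepsilon$, and (4) gives $\gamma\ge\gamma_0$. Using $e^{-2\gamma_0}\le1-2\gamma_0+2\gamma_0^2$, we obtain
$$|\zeta(1)|^2\le1-\big(2C''-2n^2-C'n-C'\big)\varepsilon^2\le1-\varepsilon^2 .$$

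Before $t_*$, and within a unit interval, growth is bounded by (9) and Gronwall's inequality. The norms of $\xi$ and $\zeta$ are comparable. Hence the propagator of the variational equation over any interval of length $t$ has norm at most $Me^{-\kappa t}$, along every solution in $\mathcal B$. As $\mathcal B$ is convex, this gives the first term of the estimate.

A variation $\delta\theta$ of the phase adds the forcing $WD\,\delta\theta$ to the variational equation. Duhamel's formula and (9) then give the second term. ∎

**Proof of Theorem 1.** Proposition 4 and the invariance of $\mathcal B$ show that
$$x^*(\theta)=\lim_{t\to\infty}x(t;\theta-ta,0)$$
exists, is Lipschitz, and has an invariant graph. Part 1 now follows from Propositions 2, 3 and 4.

For part 2, note that $\vartheta=v+\nu-x-ta$ is eventually constant. For large $k$, the time $t_{i,k}$ solves $\vartheta_i+a_it+x_i(t)=k$. For each $\theta$, the function
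$$u\mapsto a_iu+x_i^*(\theta+ua)$$
has slope at least $a_i/2$, because $x^*(\theta+ua)$ is a solution in $\mathcal B$. Its unique zero $\Delta_i(\theta)$ is therefore a Lipschitz function of $\theta$. Substitute $t=\bar t_{i,k}+u$ in the equation for $t_{i,k}$ and apply part 1. ∎

## C A Chaotic Quadratic System

We need a notion of chaos that survives approximation. Let $\phi$ be a $C^1$ map defined near a nonempty compact set $U$. Call $\phi$ *cone-expanding on $U$* if $\phi(U)\subset\operatorname{int}U$ and there is a continuous family of quadratic forms $Q_x$, each taking some positive value, such that
$$Q_{\phi(x)}(D\phi(x)\xi)>4\,Q_x(\xi)\qquad(x\in U,\ \xi\ne0).$$

**Proposition 5.** *Let $\phi$ be cone-expanding on $U$.*

1. *Every map sufficiently $C^1$-close to $\phi$ is cone-expanding on $U$.*
2. *If $V$ is compact and $\zeta$ is a $C^1$ map with $\zeta(U)\subset\operatorname{int}V$, then $(x,z)\mapsto(\phi(x),\zeta(x))$ is cone-expanding on $U\times V$.*
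3. *Every orbit in $U$ has a Lyapunov exponent of at least $\log2$, and the topological entropy of $\phi|_U$ is at least $\log 2$.*

*Proof.* By compactness, the defining inequality holds with a margin $c|\xi|^2$ for some $c>0$. This gives part 1. It also gives part 2, with the forms $Q_x(\xi)-c'|\xi'|^2$ for small $c'>0$, where $\xi'$ is the variation of $z$.

If $Q_x(\xi)>0$, iteration shows that $|D\phi^j(x)\xi|$ is at least a constant times $2^j$. The margin also provides an $r>0$ such that
$$Q_{\phi(x)}(\phi(x')-\phi(x))\ge4\,Q_x(x'-x)\qquad\text{whenever }|x'-x|\le r .$$
Take a short segment in $U$ whose direction is positive for $Q$ at all of its points. If the orbits of two points on the segment stay $r$-close for $j$ steps, the points are within $O(2^{-j})$ of each other. So the segment contains a $(j,r)$-separated set whose size is at least a constant times $2^j$. ∎

For a vector $Y$, write $Y^2$ for its componentwise square.

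**Proposition 6.** *There are a dimension $m$, a vector $\omega$, and a matrix $L$ with $L_{kl}\ge L_{lk}$ for $k>l$, such that the time-one map of*
$$\dot Y=\omega+LY+Y^2 \tag{12}$$
*is cone-expanding on some compact set.*

*Proof.* Start from a smooth vector field $f$ on a Euclidean space that has a hyperbolic attractor with nonzero unstable bundle. The suspension of the Plykin attractor is an example [18, Chapter 17].

On the attractor, choose a metric in which the unstable, stable and flow directions are orthogonal and $f$ has unit length. Put $Q(\xi)=|\xi_u|^2-|\xi_{cs}|^2$, where $\xi_{cs}$ is the sum of the stable and flow components. After a rescaling of time, the time-one map expands $\xi_u$ by at least $3$ and does not expand $\xi_{cs}$. Extend $Q$ continuously. The time-one map is then cone-expanding on a small trapping neighbourhood $U$.

Let $\mathcal K$ be a closed ball whose interior contains the forward orbits of $U$. The smaller root of $z=z^2+u$ is
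$$\varsigma(u)=\tfrac12\big(1-\sqrt{1-4u}\,\big).$$
Its Taylor coefficients of positive order are the Catalan numbers, so none vanishes.

Consider the functions $\varsigma(\ell\cdot X)$, where $\ell$ has positive entries and $|\ell\cdot X|\le1/8$ on $\mathcal K$. Together with the constants, they span a dense subspace of $C^1(\mathcal K)$. Indeed, differentiating $\varsigma(t\ell\cdot X)$ in $t$ at $0$ shows that the closed span contains every power $(\ell\cdot X)^j$. As $\ell$ ranges over an open set, these powers span all polynomials.

By Proposition 5(1), we may therefore assume that
$$f(X)=X^2+\omega_0+\sum_jc_j\,\varsigma(\ell_j\cdot X),$$
with finitely many vectors $c_j$ and $\ell_j$. Consider the system
$$\dot X=X^2+\omega_0+\sum_jc_jz_j,\qquad \epsilon\dot z_j=-z_j+z_j^2+\ell_j\cdot X .$$
For fixed $X\in\mathcal K$, the fast field points into the cube $|z_j|\le1/4$. Its derivative there is at most $-1/2$, and its equilibrium is $z_j=\varsigma(\ell_j\cdot X)$.

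Tikhonov's theorem [19, Chapter 11] applies when the fast equilibrium is uniformly exponentially attracting. It says that, as $\epsilon\to0$, solutions at each positive time converge to those of the reduced system, uniformly for initial data in compact subsets of the basin. Apply it to the system together with its variational equation, which has the same structure. The time-one map then converges in $C^1$ to
$$(X,z)\mapsto\big(\phi(X),\ (\varsigma(\ell_j\cdot\phi(X)))_j\big),$$
where $\phi$ is the time-one map of $f$. By Proposition 5(1, 2), it is cone-expanding for small $\epsilon$.

In the variables $Y=(X,z/\epsilon)$, the system has the form (12). The only off-diagonal entries of $L$ are $(\ell_j)_k/\epsilon^2$ below the diagonal and $\epsilon(c_j)_k$ in the transposed positions. Since $(\ell_j)_k>0$, the required inequalities hold for small $\epsilon$. ∎

## D Realizing the Quadratic System by a Dictionary

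Fix $m$, $L$ and $\omega$ from Proposition 6, and assume without loss of generality that $0<\beta<1/2$. We choose, in this order:

- a block of atoms, depending on $\beta$;
- a small coupling $\rho$ between $m$ copies of the block;
- a small period $T$.

**The block.** Choose $c\in(1/\sqrt2,1)$, a small $\delta>0$, and a large integer $J$ such that
$$D_0:=\frac{Jc}{\sqrt2}\Big(\frac12-\delta\Big)-1>\beta\Big(2+\frac J{\sqrt2}\Big). \tag{13}$$
In the first two coordinates of $\mathbb R^{J+2}$, let $y_1=(1,1)/\sqrt2$. Let $y_2,y_3$ be the unit vectors in that plane at angle $\arccos c$ on either side of $y_1$. For $j=1,\dots,J$, let $y_{3+j}$ be the normalized sum of $y_1$ and the $(2+j)$-th coordinate vector. All these vectors are non-negative.

Let $B$ be their Gram matrix. Its kernel is spanned by the unit vector $h$ proportional to $(2c,-1,-1,0,\dots,0)$. The row sums of $B-I$ are at most $2+J/\sqrt2$. By symmetry and $h^TB=0$, we have $(B\mathbf 1)_2=(B\mathbf 1)_3=c\,(B\mathbf 1)_1$. Since $8c^3>2c$, it follows that
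$$\chi:=\tfrac12\sum_\alpha h_\alpha^3\,(B\mathbf 1)_\alpha>0 .$$

**Coupled blocks.** Let $C$ be the $m\times m$ matrix with unit diagonal and off-diagonal entries $C_{kl}=\rho|L_{kl}-L_{lk}|$. For small $\rho$, it is the Gram matrix of independent non-negative unit vectors $u_k$. To see this, give each pair $\{k,l\}$ a shared coordinate of size $\sqrt{C_{kl}}$, and complete each vector with a private coordinate.

Index $n=m(J+3)$ neurons by pairs $i=(k,\alpha)$. The atoms $u_k\otimes y_\alpha$ have Gram matrix $G_0=C\otimes B$. The columns of $H=I_m\otimes h$ are an orthonormal basis of $\ker G_0$. Put $W_0=G_0-I$.

Choose, independently of $\rho$, numbers $\varphi^0_{(k,\alpha)}\in(0,\delta)$ that increase strictly with $\alpha$ and, for equal $\alpha$, with $k$. Let $\Omega$ be the open set of vectors in $(0,1)^n$ whose coordinates are in this same strict order. Define
$$\Psi(u)=\int_0^1\psi(u+\tau)\psi(\tau)\,d\tau,\qquad F_i(\varphi)=\sum_j(W_0)_{ij}\,\Psi(\varphi_i-\varphi_j).$$
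For $|u|<1$ we have $\Psi(u)=\frac12(u^2-|u|+\frac16)$, so $F$ is quadratic on $\Omega$. Explicitly,
$$F_i(\varphi^0+\xi)=F_i(\varphi^0)+\sum_j(G_0)_{ij}\Big[\psi_{ij}(\xi_i-\xi_j)+\tfrac12(\xi_i-\xi_j)^2\Big],$$
where $\psi_{ij}=\varphi_i^0-\varphi_j^0-\frac12\operatorname{sgn}(\varphi_i^0-\varphi_j^0)$.

Substitute $\xi=HX$ and multiply by $H^T$. There are three kinds of terms.

- The terms $\psi_{ij}\xi_i$ give $D_kX_k$, where
$$D_k=\sum_\alpha h_\alpha^2\sum_j(G_0)_{(k,\alpha),j}\,\psi_{(k,\alpha),j}.$$
For $\alpha\le3$, each of the last $J$ atoms of block $k$ contributes at least $(c/\sqrt2)(\frac12-\delta)$ to the inner sum. The other two atoms of the block together contribute at least $-1$. Hence $D_k\ge D_0-O(\rho)$.
- In the terms $-\psi_{ij}\xi_j$, the part $\varphi^0_i-\varphi^0_j$ drops out because $Bh=0$. The signs for different positions in the block cancel by antisymmetry. What remains is $\frac12\sum_lC_{kl}\operatorname{sgn}(k-l)X_l$, which is the $k$-th component of $\frac\rho2(L-L^T)X$.
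- In the quadratic terms, $Bh=0$ removes $\xi_i\xi_j$ and $\xi_j^2$. What remains is $\chi\,(C\mathbf 1)_kX_k^2$.

Define $\Gamma=\operatorname{diag}(D_k)-\frac\rho2(L+L^T)$. Then $\lambda_{\min}(\Gamma)\ge D_0-O(\rho)>0$. Also define
$$X^0=\Gamma^{-1}\big(H^TF(\varphi^0)-\rho^2\omega/\chi\big),\qquad \theta^0=\varphi^0-HX^0 ,$$
and consider the *slow equation*
$$X'=-\Gamma X+H^TF(\theta+HX). \tag{14}$$
For $\theta=\theta^0$ and $X=X^0+\rho Y/\chi$, the computation above turns (14) into
$$Y'=\rho\big(\omega+LY+\operatorname{diag}(C\mathbf 1)\,Y^2\big).$$
As $\rho\to0$ we have $C\to I$. On bounded sets of $Y$, the vector $\theta^0+HX$ stays in $\Omega$ for small $\rho$.

So, for small $\rho$, the time-$1/\rho$ map of (14) is cone-expanding on a compact set $U$. The orbits of $U$ keep $\theta+HX$ in a compact subset of $\Omega$. Both statements persist for $\theta$ near $\theta^0$. We fix such a $\rho$, small enough that (13) also gives
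$$\lambda_{\min}(\Gamma)>\beta\,\max_i\sum_j(W_0)_{ij}. \tag{15}$$

**Independent atoms.** Write $\Gamma^{1/2}=A^+-A^-$ with $A^\pm$ entrywise non-negative. Let $\eta_{(k,1)}$ be the $k$-th column of $A^+/h_1$, let $\eta_{(k,2)}$ be the $k$-th column of $A^-/|h_2|$, and let all other $\eta_i$ be zero. The matrix $\eta$ with these columns satisfies $\eta H=\Gamma^{1/2}$. Our dictionary consists of the non-negative unit atoms
$$\phi_i=\Big(\sqrt{1-T|\eta_i|^2}\;u_k\otimes y_\alpha,\ \ \sqrt T\,\eta_i\Big),\qquad i=(k,\alpha).$$
Its Gram matrix $G$ is smooth in $T$, and
$$G=G_0+TE+O(T^2),\qquad H^TEH=\Gamma .$$
First-order perturbation of the zero eigenvalue gives $\gamma=T\lambda_{\min}(\Gamma)+O(T^2)$. In particular, the atoms are independent.

Take $a=T^{-1}\mathbf 1$ and $s=\Phi(a+\lambda G^{-1}\mathbf 1)$. Then $b-\lambda\mathbf 1=Ga$, so $a$ is the CLASSO solution. By (15), $\gamma a_{\min}\ge\beta d$ for small $T$. The atoms $y_2,y_3$ alone give $d\ge 2c-o(1)\geq1$. This proves part 1 of Theorem 2.

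**The map over one period.** In the time $\tau=t/T$, equation (3) becomes
$$\frac{dx}{d\tau}=T\big(-Gx+W\psi(p)\big),\qquad p=\theta+\tau\mathbf 1+x ,$$
where $\theta\in\mathbb R^n$ now denotes the initial phase. Suppose that $\theta$ is near $\theta^0$ and that $\varphi=\theta+x(0)$ lies in a compact subset of $\Omega$.

For small $T$, each $p_i$ increases strictly and crosses an integer exactly once in $0<\tau<1$. The crossings are transversal and occur in a fixed order. So this solution is a trajectory of the network. By the implicit function theorem, the period map $\mathcal M_T:x(0)\mapsto x(1)$ is smooth in $(\theta,x,T)$, including at $T=0$. As $\psi$ has mean zero,
$$\mathcal M_T(x)=x-TG_0x+T^2M_2(\theta,x)+O(T^3)\qquad\text{in }C^1. \tag{16}$$

We compute $H^TM_2$ at $x(0)=HX$. In this case $x(1)-x(0)=O(T^2)$, and
$$\frac{dp}{d\tau}=\mathbf 1+TW_0\psi(p)+O(T^2).$$
Since $\psi$ has a periodic Lipschitz antiderivative, $\int_0^1\psi(p_i)\,\frac{dp_i}{d\tau}\,d\tau=O(T^2)$. Therefore
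$$\int_0^1\psi(p_i)\,d\tau=-T\sum_j(W_0)_{ij}\int_0^1\psi(p_i)\psi(p_j)\,d\tau+O(T^2)=-TF_i(\varphi)+O(T^2).$$
The last step uses $p=\varphi+\tau\mathbf 1+O(T)$ and the bounded variation of $\psi$. Now $H^TG=TH^TE+O(T^2)$ and $H^TW=-H^T+O(T)$. Integrating the equation for $x$ gives
$$H^TM_2(\theta,HX)=-\Gamma X+H^TF(\theta+HX),$$
which is the vector field of (14).

**Passing to the limit.** Write $x=HX+Z$ with $Z\perp\ker G_0$. Start in the set $\mathcal U=\{X\in U,\ |Z|\le r_0\}$, with $r_0>0$ small. By (16), the iterates of $\mathcal M_T$ satisfy
$$X_{j+1}=X_j+T^2H^TM_2(\theta,HX_j+Z_j)+O(T^3),\qquad Z_{j+1}=(I-TG_0)Z_j+O(T^2),$$
with remainders in $C^1$.

Let $j_T=\lfloor\rho^{-1}T^{-2}\rfloor$. As long as the orbit stays in a fixed compact subset of $\Omega$, we have $|Z_j|\le e^{-c'jT}r_0+O(T)$ for some $c'>0$. Hence $T^2\sum_{j\le j_T}|Z_j|=O(T)$. The recursion for $X_j$ is therefore Euler's scheme for (14) with step $T^2$, up to a total error $O(T)$. By Gronwall's inequality, $X_j$ stays within $O(T)$ of the solution of (14) for $j\le j_T$. For small $r_0$ and $T$, this shows that the orbit does stay in the compact set.

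The derivatives are treated in the same way. We have $\|D\mathcal M_T\|\le1+O(T^2)$, so variations remain bounded for $j\le j_T$. Their $Z$-components are then $O(e^{-c'jT}+T)$. Their $X$-components follow Euler's scheme for the variational equation of (14), again up to a total error $O(T)$.

Consequently, as $T\to0$, the map $\mathcal M_T^{\,j_T}$ converges in $C^1(\mathcal U)$ to $(X,Z)\mapsto(\phi(X),0)$, where $\phi$ is the time-$1/\rho$ map of (14). The convergence is uniform for $\theta$ near $\theta^0$. By Proposition 5(1, 2), $\mathcal M_T^{\,j_T}$ is cone-expanding on $\mathcal U$ for all small $T$ and all $\theta$ in a neighbourhood of $\theta^0$.

The phase returns to its initial value modulo $\mathbb Z^n$ after each period. The pairs $(\theta,x)$ with $\theta$ in this neighbourhood and $x\in\operatorname{int}\mathcal U$ correspond to an open set of states $(v,\mu)$. Their orbits satisfy $\theta+x(jT)\in\Omega$ for all $j$, which proves part 2. Part 3 follows from Proposition 5(3), with the compact forward-invariant set $\bigcup_{0\le j<j_T}\mathcal M_T^{\,j}(\mathcal U)$ at phase $\theta^0$. This completes the proof of Theorem 2. ∎
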